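\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}
\title{Constrained Maximum Entropy Contiguous Aggregations: A Fast Approximation Scheme and NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contiguous aggregation of a probability distribution $p=(p_1,\dots,p_n)$ is obtained by merging runs of adjacent entries. Bruno and Vaccaro asked for the one of largest entropy not exceeding a budget $R$. They gave two greedy algorithms, conjectured NP-hardness, and left open the existence of an approximation scheme. We settle both questions. For every fixed $\gamma>0$, we give a deterministic algorithm that respects the budget, has additive and relative error at most $\eps$, and uses $O(n+\eps^{-1-\gamma}\min\{n,\eps^{-1/3}\})$ operations on real numbers, logarithms included. We also prove that the problem is NP-hard and that, in the bit model and under the Strong Exponential Time Hypothesis, no fully polynomial scheme has an exponent of $1/\eps$ smaller than $1$.
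\end{abstract}

\section{Introduction}
Let $p=(p_1,\dots,p_n)$, $n\ge2$, be a probability distribution, with Shannon entropy $H(p)=-\sum_i p_i\log p_i$. Logarithms are in base $2$, and $h$ denotes the binary entropy function. Cutting $p$ into \textit{segments} of consecutive entries and replacing each segment with its sum produces a \textit{contiguous aggregation} of $p$. We write $CA(p)$ for the set of these distributions. For a budget $R>0$, we study the problem
\begin{equation}\label{eq:prob}
\OPT=\max\{H(q): q\in CA(p),\ H(q)\le R\}.
\end{equation}

Bruno and Vaccaro \cite{BV} introduced (\ref{eq:prob}) and solved it exactly in exponential time. They also gave an $O(n)$-time algorithm with additive error at most $h(p^{\downarrow}_{\lfloor2^R\rfloor+1})$, where $p^\downarrow_i$ is the $i$-th largest entry of $p$, and an $O(n\log n)$-time algorithm with additive error below $1/\lceil\lfloor2^R\rfloor/2\rceil$. Both bounds are fixed by the instance, and can be as large as one bit.

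\subsection{Our Results}
In Section \ref{sec:dp} we give an algorithm that, for any $\eps\in(0,1/2]$, finds $q\in CA(p)$ with
\[
H(q)\le R\quad\text{and}\quad \OPT-H(q)\le\eps\min\{1,\OPT\}.
\]
In Section \ref{sec:fast} we prove our main result (Theorem \ref{th:main}): for every fixed $\gamma>0$, the algorithm can be run in time
\begin{equation}\label{eq:time}
O\bigl(n+\eps^{-1-\gamma}\min\{n,\eps^{-1/3}\}\bigr).
\end{equation}
Thus linear time suffices for error $n^{-c}$, for any constant $c<3/4$ and all $p$ and $R$. We also show that each of the two additive bounds of \cite{BV} can be multiplied by $\eps$ in time polynomial in $n$ and $1/\eps$. As is implicit in \cite{BV}, these running times charge unit cost for arithmetic, comparisons and logarithms on real numbers.

In Section \ref{sec:hard} we prove the conjecture of \cite{BV} that (\ref{eq:prob}) is NP-hard. Under the Strong Exponential Time Hypothesis (SETH), the same reduction rules out, in the bit model, any fully polynomial scheme whose dependence on the accuracy is $\eps^{-1+\gamma}$.

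\section{Motivations and Related Work}
The entropy of an aggregation equals the mutual information between the source and its aggregated version. Problem (\ref{eq:prob}) therefore asks for the most informative scalar quantizer within a rate budget; see \cite{BV} for applications. Contiguous partitions have also been optimized with a prescribed number of segments \cite{CV}, and for a Lagrangian combination of distortion and entropy \cite{ME}. The version of (\ref{eq:prob}) without contiguity is treated in \cite{ECK,BV2}. For (\ref{eq:prob}) itself, we know of no guarantees beyond those of \cite{BV}.

Our starting point is an idea from the Subset Sum scheme of Kellerer \textit{et al.} \cite{KMPS}: errors do not accumulate if one keeps both extremes of each cluster of attainable values. That scheme takes time $O(\min\{n/\eps,\,n+\eps^{-2}\log(1/\eps)\})$. The exponent $2$ is tied to min-plus convolution \cite{BN}, and was lowered only recently \cite{AV}. In our problem there are quadratically many segments to choose from, and the idea alone gives time of order $n+\eps^{-3}$, up to logarithmic factors.

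We do better by exploiting the function $-z\log z$. We show that the entropic contributions of many segments cannot all lie close to a lattice, and deduce that the attainable values form few clusters. The deduction uses the subadditivity of $t\mapsto|(D+t)\setminus D|$, a device of Erd\H{o}s and Heilbronn \cite{EH}.

The exponent $4/3$ in (\ref{eq:time}) comes from searching among curves that pairwise cross at most once. Bounds of this kind are familiar for lines and pseudo-lines \cite{AS,CZ,CCZ}, and we claim no novelty for ours. We prove it because our curves are transcendental and our queries arrive on-line. The proof combines the list order of the positional Burrows--Wheeler transform \cite{Du}, a charging argument of Kempa and Kociumaka \cite{KK}, and kinetic tournaments \cite{BGH} with a folklore potential function.

\section{A Dynamic Programming Algorithm on Intervals}\label{sec:dp}
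Let $\varphi(z)=-z\log|z|$ for real $z$, with $\varphi(0)=0$. Let $C\subseteq[0,1]$ be the set of prefix sums of $p$, including $0$ and $1$. For $S=\{s_0<\dots<s_m\}$, put
\[
f(S)=\sum_{i=1}^m\varphi(s_i-s_{i-1}).
\]
The entropies of the contiguous aggregations of $p$ are the numbers $f(S)$ with $\{0,1\}\subseteq S\subseteq C$. We use the following standard facts (compare \cite[Lemma 1]{BV}).

\begin{lemma}\label{lem:split}
Let $a<b$ be consecutive points of a finite set $S\subset[0,1]$, and let $z\in[a,b]$. Then $f(S\cup\{z\})-f(S)$ is concave in $z$ and lies in $[0,b-a]$. It is at most $h(\tau)$ if $z$ is within distance $\tau\le1/2$ of $S$.
\end{lemma}
\begin{proof}
With $u=z-a$ and $v=b-z$, the difference is $\varphi(u)+\varphi(v)-\varphi(u+v)=(b-a)h(u/(b-a))$. This gives the first two claims. The expression is nondecreasing in $u$ and in $v$, so it is at most $\min\{h(u),h(v)\}$.
\end{proof}

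Define
\[
w=\max\{\min\{z,1-z\}: z\in C,\ h(z)\le R\}.
\]
By Lemma \ref{lem:split}, every feasible $S$ is contained in $[0,w]\cup[1-w,1]$. If $w=0$, the trivial aggregation is optimal, so assume $w>0$. A single cut achieves entropy $h(w)\le R$, and hence
\begin{equation}\label{eq:w}
2w\le h(w)\le\min\{1,\OPT\}.
\end{equation}
Set $L=\lceil\log(1/\eps)\rceil$, $\delta=\eps w$ and $\tau=\delta/(4L)$. Since $h(\tau)\le\tau\log(e/\tau)$ and $\log(4eL/\eps)\le6L$, we have
\begin{equation}\label{eq:tau}
h(\tau)\le\frac{\eps}{4L}\bigl(\varphi(w)+6Lw\bigr)\le\eps h(w).
\end{equation}

We select \textit{marks} $0=x_0<\dots<x_N$ in $C\cap[0,w]$. Let $x_{j+1}$ be the largest point of this set in $(x_j,x_j+\tau]$ or, if there is none, its first point after $x_j$. We stop at the last point of the set. Then
\begin{equation}\label{eq:marks}
x_{j+2}-x_j>\tau,\qquad N\le\min\{n,\,8L/\eps+1\}.
\end{equation}
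Marks $1=y_0>\dots>y_{N'}$ in $C\cap[1-w,1]$ are selected symmetrically. A \textit{block} is an open interval $(x_{j-1},x_j)$ or $(y_j,y_{j-1})$. A block that meets $C$ has length at most $\tau$. A set $S\subseteq C\cap([0,w]\cup[1-w,1])$ is \textit{aligned} if it contains both ends of every block that it meets.

\begin{lemma}\label{lem:align}
There is an aligned set $S\supseteq\{0,1\}$ with $\min\{\OPT,R-h(\tau)\}\le f(S)\le R$.
\end{lemma}
\begin{proof}
Let $S^*$ be optimal. Form $S^+$ by adding to $S^*$ both ends of each block that it meets. Form $S^-$ from $S^*$ by treating the same blocks in turn: delete all points in the block but one, and slide that point to an end of the block. By concavity, one of the two ends does not increase $f$. Thus $f(S^-)\le\OPT\le f(S^+)$.

The set $S^-$ consists of marks, it is contained in $S^+$, and every point of $S^+$ is within $\tau$ of it. Insert the points of $S^+\setminus S^-$ one by one, marks first. All the sets so obtained are aligned, and each insertion raises $f$ by at most $h(\tau)$. The last of these sets with $f\le R$ either is $S^+$ or has $f>R-h(\tau)$.
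\end{proof}

Sums of sets will be Minkowski sums, and $|U|$ will denote the total length of a union of intervals $U$. Define
\begin{align*}
V_j&=\{f(S): S\text{ aligned},\ \{0,x_j\}\subseteq S\subseteq[0,x_j]\},\\
U_j&=V_j+[0,\delta].
\end{align*}
Define $U'_j$ in the same way for $[y_j,1]$. We store $U_j$ as the sorted list of its connected components, whose number we denote by $\kappa_j$. Each component has length at least $\delta$, and $V_j\subseteq\varphi(x_j)+[0,x_j\log n]$. Therefore
\begin{equation}\label{eq:meas}
\kappa_j\le|U_j|/\delta\le(1+\log n)/\eps .
\end{equation}
Let $K$ be the total number of components of all the sets $U_j$ and $U'_j$. Finally, put $E_j=f(C\cap[x_{j-1},x_j])$ and $I_j=[\varphi(x_j-x_{j-1}),E_j]$.

\begin{lemma}\label{lem:rec}
We have $U_0=[0,\delta]$ and, for $j\ge1$,
\begin{equation}\label{eq:rec}
U_j=(U_{j-1}+I_j)\cup\bigcup_{i<j}\bigl(U_i+\varphi(x_j-x_i)\bigr).
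\end{equation}
Given these lists and $t\in U_j$, one can find in time $O(n+K)$ a set $S$ as in the definition of $V_j$ with $t-\delta\le f(S)\le t$.
\end{lemma}
\begin{proof}
An aligned set that ends at $x_j$ and meets the last block contains $x_{j-1}$. If it does not meet that block, its second largest point is a mark. Hence
\[
V_j=(V_{j-1}+A_j)\cup\bigcup_{i<j}\bigl(V_i+\varphi(x_j-x_i)\bigr),
\]
where $A_j\subseteq I_j$ is the set of values of $f$ on the subsets of $C$ with extremes $x_{j-1}$ and $x_j$. Inserting the points of the block from left to right gives a chain of values in $A_j$ that runs from one end of $I_j$ to the other in steps of at most $\delta$. Thus $A_j+[0,\delta]=I_j+[0,\delta]$, and (\ref{eq:rec}) follows.

To trace $t$ back, first look for a component $[a,b]$ of $U_{j-1}$ such that $[t-b,t-a]$ meets $I_j$. This interval has length at least $\delta$, so it contains a value $v$ of the chain. Find $v$ by scanning the block, and continue with $t-v\in U_{j-1}$. If there is no such component, try $i=j-1,j-2,\dots$ until $t-\varphi(x_j-x_i)\in U_i$, and continue from there. The process ends in $U_0=[0,\delta]$, and it scans each list and each block $O(1)$ times.
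\end{proof}

Algorithm \ref{alg} joins the two sides through the set
\[
Z=\bigcup_{i,j}\bigl(U_i+\varphi(y_j-x_i)+U'_j\bigr).
\]

\begin{algorithm}
\small
\caption{IntervalAggregation}\label{alg}
\KwIn{A distribution $p$, a budget $R$, and $\eps\in(0,1/2]$}
Compute $w$, and return $(1)$ if $w=0$\;
Compute the marks, and the lists $U_i$ and $U'_j$ by (\ref{eq:rec})\;
$t^*\gets\max\{t\in Z: t\le R\}$\;
Write $t^*=t+\varphi(y_j-x_i)+t'$ with $t\in U_i$, $t'\in U'_j$\;
Trace $t$ and $t'$ back to sets $S$ and $S'$ (Lemma \ref{lem:rec})\;
\Return the aggregation with cuts $S\cup S'$\;
\end{algorithm}

\begin{theorem}\label{th:apx}
The output $q$ of Algorithm \ref{alg} satisfies $H(q)\le R$. Moreover, either $q$ is optimal or $R-H(q)\le\eps\min\{1,\OPT\}$.
\end{theorem}
\begin{proof}
In an aligned set containing $0$ and $1$, the last point in $[0,w]$ and the first point in $[1-w,1]$ are marks. So $Z$ is the union of the intervals $[f(S),f(S)+2\delta]$ over all such sets. If $v$ is the value of the set in Lemma \ref{lem:align}, then $t^*\ge\min\{R,v+2\delta\}$. By Lemma \ref{lem:rec}, $t^*-2\delta\le H(q)\le t^*\le R$. Hence
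\[
H(q)\ge\min\{\OPT,\ R-h(\tau),\ R-2\delta\},
\]
and (\ref{eq:w}) and (\ref{eq:tau}) complete the proof.
\end{proof}

\section{An Efficient Approximation Scheme}\label{sec:fast}
Bounds (\ref{eq:marks}) and (\ref{eq:meas}) allow about $1/\eps$ lists of about $1/\eps$ components each. We first show that all the lists together have little more than $1/\eps$ components. We then show how to compute them quickly.

\subsection{The number of components}
The next lemma produces a number of size nearly $\eps$ as a short integer combination of values of $\varphi$. The pigeonhole principle gives a combination that is very small far from its support. It is large near its support, and we evaluate it at a suitable distance in between.

\begin{lemma}\label{lem:comb}
For every $\gamma\in(0,1)$, the following holds for all sufficiently small $\eps$. Let $X\subset[0,1)$ consist of at least $\eps^{-\gamma}$ points at mutual distance at least $\eps$. Then there are points $\xi_1,\dots,\xi_s,\eta,\eta'\in X$ and integers $u_1,\dots,u_s$, with $\sum_a u_a=0$ and $\sum_a|u_a|\le\eps^{-\gamma}$, such that $F(z)=\sum_a u_a\varphi(z-\xi_a)$ satisfies
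\[
\eps^{1+\gamma}\le|F(\eta')-F(\eta)|\le\eps/2 .
\]
\end{lemma}
\begin{proof}
Let $c=\lceil8/\gamma\rceil$ and $T=\lceil40c/\gamma\rceil$. Choose an integer $d$ with $(1-1/T)^d<\gamma/2$, and put $m=T^d$. These constants depend only on $\gamma$. Let $b=\lceil\eps^{-1/m}\rceil$, so that $1/\eps\le b^m\le2^m/\eps$. Throughout, $\eps$ is small in terms of $\gamma$; in particular, $b\ge16$.

\textit{Step 1: points at many consecutive scales.}
A cell of level $l$ is an interval $[kb^{-l},(k+1)b^{-l})$ with $k$ an integer. It has $b$ children of level $l+1$. Descend from $[0,1)$ to level $m$, always entering a child with the most points of $X$. The last cell contains exactly one point of $X$, which we translate to $0$.

Call a level $l<m$ \textit{rich} if more than $48cm$ children of the cell visited at level $l$ meet $X$. If $k$ levels are rich, then $\eps^{-\gamma}\le b^k(48cm)^m$. Thus $k\ge\gamma m/2>(T-1)^d$.

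Regard the $m$ levels as the leaves of a complete $T$-ary tree of depth $d$. Some node has a rich leaf below each of its children, since otherwise at most $(T-1)^d$ leaves would be rich. So there are $l_0$ and $g$, with $gT$ dividing $m$ and $l_0+gT\le m$, such that each range $[l_0+ig,l_0+(i+1)g)$, $0\le i<T$, contains a rich level. Put
\[
\Lambda=b^g,\quad\lambda_i=b^{-l_0}\Lambda^{-i},\quad r=\frac{4m}{gT},\quad s=cr .
\]
Then $s\le4cm$, $\lambda_T\ge b^{-m}$, and
\begin{equation}\label{eq:Lam}
\Lambda^{-(T-2)r}\le\eps^3,\qquad\Lambda^s\le(b^m)^{\gamma/10}.
\end{equation}

At a rich level of the $i$-th range, at least $6s$ children meeting $X$ lie on the same side of the child containing $0$. Take a point of $X$ from the second, fourth, \dots, $6s$-th of them, counting from $0$. This gives a set $Y_i$ of $3s$ points of the same sign, at mutual distance at least $\lambda_{i+1}$, with absolute values in $[\lambda_{i+1},\lambda_i]$.

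\textit{Step 2: the coefficients.}
Let $\xi_1,\dots,\xi_s$ be distinct points of $Y_{T-1}$, and let $B=\lfloor\eps^{-\gamma/2}\rfloor$. For an integer vector $u$, put $\mu_k=\sum_a u_a(\xi_a/\lambda_{T-1})^k$.

There are at least $\eps^{-\gamma s/2}\ge\eps^{-4r}$ vectors in $\{0,\dots,B\}^s$. Their images $(\mu_0,\dots,\mu_{r-1})$ lie in $[-sB,sB]^r$, which is covered by at most $\eps^{-3r}$ cubes of side $\eps^2$. Subtracting two vectors with images in the same cube, we get $u\ne0$ with $|u_a|\le B$ for all $a$ and $|\mu_k|\le\eps^2$ for all $k<r$. The integer $\mu_0=\sum_a u_a$ is then $0$, and $\sum_a|u_a|\le sB\le\eps^{-\gamma}$.

\textit{Step 3: the distance.}
Write
\[
G(z)=\sum_a\frac{u_a}{z-\xi_a}=\frac{P(z)}{\prod_a(z-\xi_a)},
\]
where $P$ is a polynomial of degree less than $s$. For complex $z$ with $|z|>\lambda_{T-1}$, we have
\[
z^2G(z)=\sum_{k\ge1}\mu_k\lambda_{T-1}^kz^{1-k}.
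\]
This function is holomorphic at infinity as well. Hence $A(\rho)=\max_{|z|=\rho}|z^2G(z)|$ is continuous and, by the maximum principle, nonincreasing for $\rho>\lambda_{T-1}$. By the series and (\ref{eq:Lam}),
\[
A(\lambda_1)\le\sum_{k\ge1}|\mu_k|\Lambda^{-(T-2)k}\le\eps^2+2sB\eps^3\le2\eps^2 .
\]

On the other hand, $|P(\xi_a)|\ge\lambda_T^{s-1}$ whenever $u_a\neq0$. By the maximum principle, $|P|\ge\lambda_T^{s-1}$ somewhere on the circle $|z|=\lambda_{T-2}$. Therefore
\[
A(\lambda_{T-2})\ge\frac{\lambda_{T-2}^2\lambda_T^{s-1}}{(2\lambda_{T-2})^s}\ge\frac{\lambda_T}{(2\Lambda^2)^{s}}\ge\alpha:=b^{-m}\Lambda^{-3s}.
\]
By (\ref{eq:Lam}), $\alpha\ge(b^m)^{-1.3}\ge2\eps^2$. So $A(\rho)=\alpha$ for some $\rho\in[\lambda_{T-2},\lambda_1]$.

Choose $i\in\{0,\dots,T-4\}$ with $\lambda_{i+2}\le\rho\le\lambda_{i+1}$. The points of $Y_i$ are at mutual distance at least $\rho$, and their absolute values lie in $[\rho,\Lambda^2\rho]$. Let $\omega$ be the maximum of $|F(\eta')-F(\eta)|$ over $\eta,\eta'\in Y_i$.

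\textit{Step 4: bounds on $\omega$.}
For real $z$ with $|z|\ge\rho$, we have $F''(z)=-G(z)/\ln2$ and $|G(z)|\le\alpha/z^2$. Since $\sum_a u_a=0$, the derivative $F'$ vanishes at $\pm\infty$. Thus $|F'(z)|\le\alpha/(|z|\ln2)$, and
\[
\omega\le\alpha\log(\Lambda^2)\le2\eps\Lambda^{-3}\log\Lambda\le\eps/2 .
\]

For the lower bound, split $Y_i$ into $s$ consecutive triples. On each triple, the second divided difference of $F$ has absolute value at most $\omega/\rho^2$. It equals $F''(\zeta)/2$ for some $\zeta$ between the extremes of the triple. We obtain $s$ points $\zeta$, at mutual distance at least $\rho$, with $|\zeta|\le\Lambda^2\rho$ and
\[
|P(\zeta)|\le(2\omega/\rho^2)(2\Lambda^2\rho)^s .
\]
By Lagrange interpolation at these points, $|P|$ is at most $s(2\Lambda^2)^{s-1}$ times this bound on the circle $|z|=\rho$. On the same circle, $|z-\xi_a|\ge\rho/2$ for all $a$. It follows that
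\[
\alpha=A(\rho)\le s(8\Lambda^4)^s\omega\le\Lambda^{5s}\omega .
\]
By (\ref{eq:Lam}), $\omega\ge b^{-m}\Lambda^{-8s}\ge(b^m)^{-1-0.8\gamma}\ge\eps^{1+\gamma}$.
\end{proof}

We deduce that a list with many components must gain length over the next few marks. By (\ref{eq:meas}), this cannot happen often.

\begin{theorem}\label{th:few}
For every fixed $\gamma>0$, we have $K=O(\eps^{-1-\gamma}\log n)$.
\end{theorem}
\begin{proof}
By symmetry, it suffices to show that $\sum_j\kappa_j=O(\eps^{-1-4\gamma}\log n)$ for each $\gamma\in(0,1)$. We may assume that $\eps$ is small enough for Lemma \ref{lem:comb}, since otherwise (\ref{eq:marks}) and (\ref{eq:meas}) give the bound. Put $\Phi_j=E_1+\dots+E_j$ and
\begin{align*}
D_j&=V_j+[0,\delta/2]-\Phi_j,\\
c(i,i')&=\varphi(x_{i'}-x_i)-\Phi_{i'}+\Phi_i .
\end{align*}
Since $V_{j-1}+E_j\subseteq V_j$, the sets $D_j$ increase with $j$. Moreover, $D_i+c(i,i')\subseteq D_{i'}$ for $i\le i'$. Since $\varphi$ is odd, $c(i',i)=-c(i,i')$.

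Let $k=8L\lceil\eps^{-\gamma}\rceil$, fix $j\le N-k$, and define
\[
\nu(t)=|(D_j+t)\setminus D_j|,\qquad\Gamma_j=|D_{j+k}|-|D_j| .
\]
The number $\nu(t)$ is half the length of the symmetric difference of $D_j$ and $D_j+t$. Hence $\nu$ is even and subadditive. For $j\le i\le i'\le j+k$, we have $D_j+c(i,i')\subseteq D_{j+k}$. Therefore $\nu(c(i,i'))\le\Gamma_j$ for all $i,i'\in[j,j+k]$.

By (\ref{eq:marks}), the points $x_{j+8Ll}/w$, $0\le l<\lceil\eps^{-\gamma}\rceil$, satisfy the hypothesis of Lemma \ref{lem:comb}. Let $i_1,\dots,i_s,i,i'$ be the indices of the marks corresponding to $\xi_1,\dots,\xi_s,\eta,\eta'$. Using $\sum_a u_a=0$ and $\varphi(wz)=w\varphi(z)+z\varphi(w)$, we get
\[
t:=\Bigl|\sum_a u_a\bigl(c(i_a,i')-c(i_a,i)\bigr)\Bigr|=w|F(\eta')-F(\eta)| .
\]
Thus $\eps^\gamma\delta\le t\le\delta/2$ and $\nu(t)\le2\eps^{-\gamma}\Gamma_j$.

Each component of $U_j$ ends at a point $v+\delta$, where $v\in V_j$ and $V_j\cap(v,v+\delta]=\emptyset$. The interval $(v+\delta/2,v+\delta/2+t]-\Phi_j$ then lies in $(D_j+t)\setminus D_j$. These intervals are disjoint, so $\nu(t)\ge\kappa_jt$. Consequently,
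\[
\kappa_j\le2\eps^{-2\gamma}\Gamma_j/\delta .
\]
Now $\sum_{j\le N-k}\Gamma_j\le k|D_N|\le k|U_N|$, and at most $k$ indices exceed $N-k$. By (\ref{eq:meas}), $\sum_j\kappa_j=O(k\eps^{-1-2\gamma}\log n)$, as required.
\end{proof}

\subsection{Computing the lists}
Let $g_1,\dots,g_m$ be functions, each evaluable in constant time, on a sorted array of $M$ real numbers called \textit{columns}. Suppose that $g_{k'}-g_k$ is nondecreasing whenever $k<k'$. A \textit{query} specifies a column $z$ and a test of the form $g(z)\le t$ or $g(z)<t$. The functions that pass the test are \textit{low}, and the others are \textit{high}. The answer consists of the number of low functions, the largest low value and the smallest high value.

\begin{lemma}\label{lem:sweep}
Any $Q$ queries with nondecreasing columns can be answered on-line in total time $(m+Q)^{4/3}\log^{O(1)}(m+Q+M)$.
\end{lemma}
\begin{proof}
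At each column, order the functions by value, breaking ties by index. The low functions form an initial part of this order. As the column advances, each pair changes order at most once, and then the function of larger index becomes the higher one.

We keep the functions in a list. At each query we cut the list into maximal runs of low or high functions, and move the low runs in front of the high ones, otherwise preserving the order. A \textit{break} is a pair of neighbors in the list that the query separates.

\textit{Step 1: patterns.}
Consider at most $\ell$ consecutive queries, during which $\chi$ pairs change order. The \textit{pattern} of a function is its sequence of outcomes, low or high. We claim that the number $P$ of distinct patterns satisfies
\begin{equation}\label{eq:pat}
P=O(\ell+\ell^{2/3}\chi^{1/3}).
\end{equation}
On three queries, the patterns low--high--low and high--low--high cannot both occur. By Sauer's lemma \cite{Sa}, any $l\ge1$ queries thus produce at most $1+l+\binom l2\le2l^2$ patterns.

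Choose one function for each pattern, and let $\Delta=2+\lfloor4\chi/P\rfloor$. Keep the chosen functions that take part in at most $\Delta$ changes. There are at least $P/2$ of them, and their ranks among one another stay within $\Delta$ of their initial ranks. Form $\lfloor P/(2\Delta)\rfloor$ disjoint groups of $\Delta$ consecutive initial ranks.

A query that makes $\rho$ kept functions low can split only the groups meeting the ranks $(\rho-\Delta,\rho+\Delta]$, and there are at most three of these. Each group must be split by at least $\sqrt{\Delta/2}$ queries. Hence $\lfloor P/(2\Delta)\rfloor\sqrt{\Delta/2}\le3\ell$. If $P\ge2\Delta$, this gives $P^2=O(\ell^2\Delta)$. If $P<2\Delta$, the same bound follows from $P\le2\ell^2$. So $P^2=O(\ell^2(1+\chi/P))$, which proves (\ref{eq:pat}).

\textit{Step 2: breaks.}
The \textit{age} of a break at query $s$ is $s-s'$, where $s'$ is the last earlier query that separated its two functions. The age is infinite if there is no such query.

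A break of infinite age lies within a class of functions that agree on all earlier queries. Query $s$ splits this class in two, and we charge the break to its member in the smaller part. A function is in the smaller part at most $\log m$ times, so there are at most $2m\log m$ such breaks.

Now let $\ell\le Q$ be a power of two and $\sigma$ a multiple of $\ell$. Consider the breaks of age in $[\ell,2\ell)$ at queries $s\in(\sigma,\sigma+\ell]$. Let $P$ be the number of patterns on the window of queries $(\sigma-2\ell,\sigma+\ell]\cap[1,Q]$. The two patterns of such a break agree on the queries in $(\sigma,s)$. Query $s$ splits the class of all patterns that agree with them there. We charge the break to its pattern in the smaller part.

A pattern is charged for at most $\log P$ values of $s$. It is charged at most twice for each $s$. Indeed, the list is sorted lexicographically by past outcomes, most recent first. So the functions that agree with the pattern on the queries in $(s-2\ell,s)$ form a contiguous sublist, and a charged break has exactly one member in this sublist. The window thus accounts for at most $2P\log m$ breaks.

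For each $\ell$ there are at most $2Q/\ell$ windows, and each change of order occurs in at most three of them. By (\ref{eq:pat}) and H\"older's inequality, their values of $P$ sum to $O(Q+(Qm)^{2/3})$. Summing over $\ell$, the total number of breaks is $O((m+Q)^{4/3}\log^2(m+Q))$.

\textit{Step 3: implementation.}
Store the list in the leaves of a balanced binary tree, of height less than $D=O(\log m)$, that supports splitting and joining with $O(D)$ node updates. Each node records its number of leaves and its highest and lowest function at the current column. The end of a run can then be found by one descent. A query with $k$ breaks takes $O((k+1)D)$ node updates, and its answer is read at the roots of the low and high parts.

It remains to maintain the highest functions as the column advances; the lowest ones are symmetric. Whenever a node is updated, we find by binary search the next column, if any, at which the highest functions of its two children change order. These columns are kept in a priority queue. When the column advances, we update, bottom-up, the nodes whose stored column has been reached, together with their ancestors. Each node of the former kind has a new highest function. So it suffices to count the changes of highest functions.

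For this count, pass from the old order to the new one by swaps of adjacent functions, each in favor of the larger index. Call a node \textit{unsettled} if the higher of its children's highest functions has the smaller index. Let $\Psi$ be the sum of $D-\mathrm{height}(v)$ over the unsettled nodes $v$.

Suppose that $g_{k'}$ overtakes $g_k$ and some highest function changes. Then these two are the highest functions of the children of their lowest common ancestor $v$, and $v$ passes from unsettled to settled. Along a path going up from $v$, the function $g_k$ is replaced with $g_{k'}$. Since $k'>k$, no node of this path becomes unsettled. Only the parent of its top node can do so, and that node has greater height than $v$. Thus the swap changes at most $D$ nodes and lowers $\Psi$ by at least $1$.

Initially $\Psi\le mD$, and splitting or joining adds at most $D$ to $\Psi$ per updated node. The total time is therefore within a polylogarithmic factor of $m+Q$ plus the number of breaks.
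\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Fix $\gamma>0$. Given $p$, $R>0$ and $\eps\in(0,1/2]$, one can deterministically compute $q\in CA(p)$ with
\[
\OPT-\eps\min\{1,\OPT\}\le H(q)\le R
\]
in time $O(n+\eps^{-1-\gamma}\min\{n,\eps^{-1/3}\})$, with unit cost for real arithmetic, comparisons and logarithms.
\end{theorem}
\begin{proof}
The guarantee follows from Theorem \ref{th:apx}. Apart from computing the lists and $t^*$, Algorithm \ref{alg} takes time $O(n+K)$. We give two implementations of these two tasks.

The first evaluates (\ref{eq:rec}) by sorting $O(K)$ intervals for each $j$. It finds $t^*$ by one binary search in each $U_i$ for each component of each $U'_j$. This takes time $O(nK\log K)$.

The second uses Lemma \ref{lem:sweep}. Let $\mathcal J_j$ be the family of intervals $[a,b]+\varphi(x_j-x_i)$, where $i<j$ and $[a,b]$ is a component of $U_i$. Their left ends are the values at $z=x_j$ of the functions $a+\varphi(z-x_i)$. Indexed in order of $i$, these functions have nondecreasing differences, because $\varphi$ is concave on $[0,\infty)$. The same holds for the right ends.

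Split $\{0,\dots,j-1\}$ into dyadic ranges according to the binary expansion of $j$. When a range is first needed, build two structures of Lemma \ref{lem:sweep} for it, one for left ends and one for right ends. Each component enters $O(\log n)$ structures, and a query about $\mathcal J_j$ is passed to $O(\log n)$ structures. Thus $Q$ such queries cost $(K+Q)^{4/3}$ in total, up to logarithmic factors.

Two queries suffice to compute
\[
r(t)=\min\bigl\{t+\delta,\ \max\{b:[a,b]\in\mathcal J_j,\ a\le t\}\bigr\},
\]
where $\max\emptyset=-\infty$. Indeed, all intervals have length at least $\delta$, so $b<t+\delta$ implies $a\le t$. If more intervals have $a\le t$ than have $b<t+\delta$, then $r(t)=t+\delta$. Otherwise $r(t)$ is the largest right end below $t+\delta$.

To compute $U_j$, first list the components of $W=U_{j-1}+I_j$ in time $O(\kappa_{j-1})$. Then scan the line, starting at the smallest left end in $W$ or $\mathcal J_j$. From $t$, \textit{move} to the larger of $r(t)$ and the right end of the component of $W$ containing $t$, if there is one. When this makes no progress, $t$ ends a component of $U_j$. The next component begins at the smallest left end exceeding $t$, which one more query provides.

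Two successive moves from a point $t$ advance by at least $\delta$. For if the first advances by less, the interval used by the second begins after $t$, and so ends after $t+\delta$. Also, each component of $W$ meets at most three moves. The other moves lie in $U_j\setminus W$, whose length is at most $|U_j|-|U_{j-1}|$. Hence the scan makes
\[
O\bigl(\kappa_{j-1}+\kappa_j+(|U_j|-|U_{j-1}|)/\delta\bigr)
\]
queries. By (\ref{eq:meas}), these numbers sum to $O(K+\eps^{-1}\log n)$. The lists $U'_j$ are computed symmetrically.

To find $t^*$, build two more structures on the components of all the $U_i$, with columns $y_{N'}<\dots<y_0$. At column $y_j$, define $r$ as above. For each component $[a',b']$ of $U'_j$, compute $z=\min\{R-a',r(R-a')\}$. If finite, this is the largest point of $\bigcup_i(U_i+\varphi(y_j-x_i))$ not exceeding $R-a'$. Then $t^*$ is the largest of the numbers $\min\{R,z+b'\}$. This takes $O(K)$ queries, and the index $i$ for the best $z$ is found by scanning the lists.

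Use the first implementation if $n\le\eps^{-1/3}$, and the second otherwise. By Theorem \ref{th:few}, applied with $\gamma/4$, the time is
\[
O\bigl(n+\eps^{-1-\gamma/3}\min\{n,\eps^{-1/3}\}\log^c(n/\eps)\bigr)
\]
for an absolute constant $c$. If $\log^c(n/\eps)\le\eps^{-2\gamma/3}$, this is within the claimed bound. Otherwise $1/\eps$ is polylogarithmic in $n$, and the whole expression is $O(n)$.
\end{proof}

In the nontrivial case $R<\log n$, the second additive bound of \cite{BV} exceeds $1/n$. Theorem \ref{th:main}, with accuracy $\eps/n$, therefore multiplies that bound by $\eps$ in time $O((n/\eps)^{4/3+\gamma})$. The first bound of \cite{BV} can be exponentially small in $n$, so it needs a separate argument.

\begin{theorem}\label{th:scale}
Let $H(p)>R$ and $\eps\in(0,1/2]$. In the same model, one can compute in time $O(n^3/\eps)$ a $q\in CA(p)$ with
\[
\OPT-\eps\,h(p^\downarrow_{\lfloor2^R\rfloor+1})\le H(q)\le R .
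\]
\end{theorem}
\begin{proof}
Let $\theta=h(p^\downarrow_{\lfloor2^R\rfloor+1})$, which is positive because $H(p)>R$. As in \cite{BV}, absorb the entries outside the $\lfloor2^R\rfloor$ largest, one at a time, into adjacent segments containing one of the largest. By Lemma \ref{lem:split}, each merge loses at most $\theta$. The result has $\lfloor2^R\rfloor$ segments, so it is feasible. Hence $\OPT\ge H(p)-n\theta$.

Take all points of $C$ as marks $x_0<\dots<x_N=1$, and set $\delta=\eps\theta$. No block meets $C$, and Lemma \ref{lem:rec} holds with the same proof. Let $\Phi_j=f(C\cap[0,x_j])$, and discard the points of $U_j$ below $\Phi_j-n\theta$. Since $\varphi(x_j-x_i)\le\Phi_j-\Phi_i$ for $i<j$, retained points arise in (\ref{eq:rec}) only from retained points.

The retained part of $U_j$ lies in $[\Phi_j-n\theta,\Phi_j+\delta]$. So it has $O(n/\eps)$ components, as does the retained part of each partial union in (\ref{eq:rec}). Merging the lists one at a time takes total time $O(n^3/\eps)$.

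The largest $t\in U_N$ with $t\le R$ satisfies $t\ge\OPT$, so it is retained. Tracing it back gives $q$ with $t-\delta\le H(q)\le t$.
\end{proof}

\section{Hardness}\label{sec:hard}
In this section the input is rational, and time is measured in the usual bit model. Subset Sum asks whether some of the positive integers $a_1,\dots,a_k\le t$ sum to $t$. It is NP-hard. Moreover, Abboud \textit{et al.} \cite{ABHS} proved that, under SETH, for every $\gamma>0$ there is $c>0$ such that Subset Sum cannot be solved in time $O(t^{1-\gamma}2^{ck})$.

\begin{theorem}\label{th:hard}
Problem (\ref{eq:prob}) is NP-hard. Under SETH, there is no $\gamma\in(0,1)$ for which some algorithm always finds $q\in CA(p)$ with $\OPT-\eps\le H(q)\le R+\eps$ in time $\eps^{-1+\gamma}2^{o(n)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
Take an instance of Subset Sum, where we may assume that $k$ is large. Add the numbers $a_{k+1}=\dots=a_{2k}=0$. The instance is positive if and only if some $k$ of the $2k$ numbers sum to $t$.

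Put $M=k^4t$, $\alpha_i=1+a_i/M$ and $J=\lceil3\log k\rceil$. Let $\beta$ be an integer within $1$ of $2^{J+1/(8k)}/e$. Then $\alpha_i=1+O(k^{-4})$, $\beta=\Theta(k^3)$, and
\begin{equation}\label{eq:beta}
\log(e\beta)=J+\frac1{8k}+O(k^{-3}).
\end{equation}
Let $n=6k$ and
\[
p=\frac1W(\alpha_1,\alpha_1,\beta,\ \alpha_2,\alpha_2,\beta,\ \dots,\ \alpha_{2k},\alpha_{2k},\beta),
\]
where $W=O(k^4)$ is the sum of the listed weights.

Call $W(H(p)-H(q))$ the \textit{loss} of $q$. A segment of total weight $z$ contributes $\sum_v v\log(z/v)$ to the loss, where $v$ ranges over its weights. A singleton contributes $0$, and a pair $(\alpha_i,\alpha_i)$ contributes $2\alpha_i$. So, if the instance is positive, some aggregation has loss exactly $\ell^*=2k+2t/M$.

We claim that, if the instance is negative, every loss differs from $\ell^*$ by at least $2/M$. There are three cases.
\begin{itemize}
\item Some segment contains two weights $\beta$. Then the loss is at least $2\beta>\ell^*+1$.
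\item No segment does, but a total of $j\ge1$ weights $\alpha_i$ share a segment with a weight $\beta$. A segment with one $\beta$ and $l\le4$ other weights contributes $l\log(e\beta)+O(k^{-3})$. By (\ref{eq:beta}), the loss is an integer plus $j/(8k)+O(k^{-2})$. Since $j\le4k$ and $\ell^*=2k+2k^{-4}$, the loss differs from $\ell^*$ by at least $1/(16k)\ge2/M$.
\item The only merged segments are the pairs $(\alpha_i,\alpha_i)$ with $i$ in some set $I$. Then the loss is $2|I|+(2/M)\sum_{i\in I}a_i$. Like $\ell^*$, it is a multiple of $2/M$. It equals $\ell^*$ only if $|I|=k$ and $\sum_{i\in I}a_i=t$.
\end{itemize}

Let $\eps=1/(MW)$ and $H^*=H(p)-\ell^*/W>0$. In time polynomial in $k$ and $\log t$, compute a rational $R\in[H^*,H^*+\eps/2]$. Let $q$ satisfy $\OPT-\eps\le H(q)\le R+\eps$. For a positive instance, $\OPT\ge H^*$, so $H(q)\ge H^*-\eps$. For a negative instance, $H(q)<H^*+2\eps$, so the claim gives $H(q)\le H^*-2\eps$. Evaluating $H(q)-H^*$ to accuracy $\eps/4$ thus decides the instance.

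This applies in particular to an optimal $q$, which proves NP-hardness. Since $1/\eps=O(k^8t)$, an algorithm as in the statement would solve Subset Sum in time $t^{1-\gamma/2}2^{o(k)}$. By \cite{ABHS}, this contradicts SETH.
\end{proof}

\begin{remark}
Theorems \ref{th:main} and \ref{th:hard} refer to different models, because enforcing $H(q)\le R$ exactly requires comparing sums of logarithms. For the two-sided guarantee of Theorem \ref{th:hard}, the exponent $1$ is attained in the bit model too. Replace the contribution of each segment with a multiple of $\eps/(2n)$ within $\eps/(2n)$ of it. Tabulate the $O(\eps^{-1}n\log n)$ possible totals for each prefix, and select the largest final total not exceeding $R+\eps/2$. This gives $\OPT-\eps\le H(q)\le R+\eps$ in time $\eps^{-1}$ times a polynomial in the input length.
\end{remark}

\section{Conclusions and Open Problems}
Problem (\ref{eq:prob}) is NP-hard, but in the real-number model it can be approximated to additive and relative error $n^{-c}$ in linear time, for every $c<3/4$. This answers both questions raised in \cite{BV}. We do not know whether time $O(n+\eps^{-1-\gamma})$ is achievable. By Theorem \ref{th:few}, the lists are short enough for it, and the remaining obstacle is the cost of computing them. It would also be useful to make Lemma \ref{lem:comb} more efficient, since the constants in our analysis grow very quickly as $\gamma$ tends to $0$.

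\end{document}
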